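# Coding Theorems for Distributed Online Convex Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact value of the smallest regret that links of given Shannon capacity allow. Losses are convex and $G$-Lipschitz, feedback is full, and the adversary is adaptive. Links may be noisy and carry no acknowledgements.

First, let one node hold the data and send to another over a link with $\beta$ bits of capacity per coordinate. On a ball of radius $r$, for every horizon $T$, the minimax regret converges to $rG\big(\sum_{s,t\le T}2^{-\beta|s-t|}\big)^{1/2}$ as the dimension $d$ grows. Difference compression with optimal codes attains this value.

Second, fix a network with public randomness and let $T\gg d$. Let the feasible set have Gaussian width $w$ much larger than its diameter, by a further factor $\sqrt{\ln T}$ if links are noisy. We bound the minimax regret above and below by explicit multiples of $Gw\sqrt{2T}$. The bounds agree to first order for any network with one data node, for server–worker networks with fast downlinks, and for linear losses on equal-capacity graphs whose edge connectivity equals their minimum degree. On any undirected network with data at all nodes, they differ by a factor of at most $\sqrt2$.

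## 1 Introduction

In distributed online convex optimization (DOCO), $N$ nodes repeatedly choose points $x_i^t$ in a convex set $\mathcal K\subset\mathbb R^d$. Node $i$ sees only its own loss $f_i^t$, but every node is judged on the total loss. The regret of node $j$ is

$$\mathrm R(j,T)=\sum_{t=1}^T\sum_{i=1}^N f_i^t(x_j^t)-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^N f_i^t(x).\tag{1}$$

Tu et al. [1] proved that sublinear regret survives when messages pass through a compressor with contraction parameter $\omega$. Their experiments count the total bits needed to reach a given average regret. They suggest tuning $\omega$ to minimize this total, and they leave open how it depends on the sparsity of the network.

Later work found the optimal order $\sqrt{T/\omega}$ [3, 4, 5]. An order bound cannot settle the question about total bits. The number of rounds scales as $1/\omega$ and an efficient message has on the order of $\omega d$ bits, so $\omega$ cancels. Whether compression saves bits in the worst case, and how many, depends on the answer to a finer question:

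> *What is the exact minimax regret over links of a given capacity?*

**Contributions** We answer this question in two high-dimensional regimes, against an adversary who sees the current decisions. Our lower bounds apply to all coding schemes.

- For a single link and a Euclidean ball, we find the limit of the minimax regret as $d\to\infty$, at every rate and every horizon (Theorem 1). Difference compression is exactly optimal. Over long horizons, one bit per coordinate triples the number of rounds, and comes within 4% of the least total traffic at any fixed rate.
- For a fixed network, a wide convex set and $T\gg d$, we prove a cut-set lower bound and a routing upper bound (Theorem 2). They coincide in the settings of Table 1. In this regime, with linear losses, a ring and a complete graph of equal total capacity have the same minimax regret to first order, and no network does better.
- In both regimes, noisy links enter our bounds' leading terms only through their Shannon capacities. Acknowledgements are not needed.

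Table 1: Minimax regret up to a factor $1+o(1)$, with capacities in nats. The first row has fixed $T$ and $d\to\infty$. The others hold in regime (5), with $w$ the Gaussian width of $\mathcal K$.

| Setting | Losses | Minimax regret |
|---|---|---|
| One link of capacity $\kappa d$, ball of radius $r$ | convex | $rG\big(\sum_{s,t\le T}e^{-\kappa\lvert s-t\rvert}\big)^{1/2}$ |
| One data node, any network, minimum cut $C$ | convex | $Gw\sqrt{2T/C}$ |
| Server and $n$ workers, uplinks $C$, downlinks at least $(n-1)C$ | convex | $Gw\sqrt{2nT/C}$ |
| Data at all nodes, links $C$, edge connectivity $\lambda$ equal to the minimum degree | linear | $(N-1)Gw\sqrt{2T/(\lambda C)}$ |

**Related Work** The algorithm of [1] builds on the difference compression of [2]. Yang et al. [3] improved its regret and proved lower bounds. Zhou et al. [4] applied difference compression to accumulated gradients, as our Algorithm 1 does. The best bound is $\widetilde O(\omega^{-1/2}\gamma^{-1/4}N\sqrt T)$ for spectral gap $\gamma$ [5], which matches the lower bound of [3] up to logarithms. These papers prescribe a compressor and a gossip matrix. We prescribe only the links, and allow routing and coding.

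Bit constraints have been studied at the level of orders in stochastic optimization [6, 7], in online learning with joint regret [8], and in offline decentralized optimization [9]. The closest exact results are the value $rG\sqrt T$ of the game on a ball without communication constraints [10], and the optimal linear convergence rate of quantized gradient descent for a fixed smooth, strongly convex function [11]. Theorem 1 recovers the value of [10] as the capacity tends to infinity.

Several ingredients come from elsewhere. Comparing volume growth with capacity is the idea of the data-rate theorem in control [12, 13]. Our first adversary uses the transport maps of posterior matching [14, 15], with the determinant inequality behind McCann's proof of Brunn–Minkowski [16]. Our second converse ends with a change of measure as in [17]. The network algorithm combines Gaussian smoothing and random playout [18, 19] with Gaussian codebooks, which were used for unbiased quantization in [20].

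## 2 A Single Link

We first describe the general model, and then solve it for two nodes.

**Network** The network is a directed graph $(\mathcal V,\mathcal E)$ on $N\ge2$ nodes. A set $\mathcal D\subseteq\mathcal V$ of $n\ge1$ *data nodes* receives losses. The other nodes have zero loss. The problem of [1] has $\mathcal D=\mathcal V$.

**Assumption 1.** *The graph is strongly connected. Each link $e$ is a memoryless channel with finite alphabets and capacity $C_e>0$ nats per round. Different links have independent noise.*

A noiseless link carrying $b$ bits has $C_e=b\ln2$. A sender is not told what was received.

**Assumption 2.** *The set $\mathcal K$ is compact and convex, with diameter $D>0$. Each $f_i^t$ is convex, with gradients of norm at most $G$ on $\mathcal K$.*

**Protocol** An algorithm may depend on the network, $\mathcal K$, $G$ and $T$, and may toss public coins before the game. Round $t$ has three steps.

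1. Each node chooses $x_i^t\in\mathcal K$ using its past losses, the channel outputs it has received, and the coins tossed so far.
2. The adversary, who may randomize and sees everything that has happened, chooses the losses. Each node sees its own loss function.
3. Fresh public coins are tossed, and each node transmits on its outgoing links.

The minimax regret is

$$\mathrm R^*=\inf_{\text{algorithm}}\ \sup_{\text{adversary}}\ \max_{j\in\mathcal V}\ \mathbb E\,\mathrm R(j,T).$$

We write $\mathrm R^*_{\rm lin}\le\mathrm R^*$ for the value when losses are linear. The unit ball is $\mathbb B$, and $P_{\mathcal K}$ is the Euclidean projection.

### 2.1 Algorithm design

In the rest of this section, $\mathcal V=\{1,2\}$, $\mathcal D=\{1\}$ and $\mathcal K=r\mathbb B$. Node 1 accumulates negative gradients, and both nodes keep a replica of the sum.

---

**Algorithm 1** Dual Averaging with Difference Compression

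**Input:** stepsize $\eta$, compressor $Q$. **Initialize:** $S^0=\hat S^0=0$.

For $t=1,\dots,T$:

1. Both nodes play $x^t=P_{\mathcal K}(\eta\hat S^{t-1})$.
2. Node 1 sets $g^t=-\nabla f_1^t(x^t)$ and $S^t=S^{t-1}+g^t$.
3. Node 1 sends $q^t=Q(S^t-\hat S^{t-1})$. Both nodes set $\hat S^t=\hat S^{t-1}+q^t$.

---

### 2.2 Regret bounds

For $\theta\in[0,1)$, define

$$V_T(\theta)=\Big(\sum_{s,t=1}^T\theta^{|s-t|}\Big)^{1/2}=\Big(T\,\frac{1+\theta}{1-\theta}-\frac{2\theta(1-\theta^T)}{(1-\theta)^2}\Big)^{1/2}.\tag{2}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold in the two-node setting above.*

*(i) (Compressors) Suppose that $\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2$ for all $x$, where $\omega\in(0,1]$, and that each $q^t$ is delivered exactly. With $\eta=r/(GV_T(\sqrt{1-\omega}))$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm R(j,T)\le rG\,V_T(\sqrt{1-\omega}),\qquad j=1,2.$$

*(ii) (Exact value) Let the link from 1 to 2 consist of $m_d$ uses per round of a fixed channel of capacity $C_0$, where $m_dC_0/d\to\kappa\in(0,\infty)$. For every fixed $T$ and any reverse link,*

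$$\lim_{d\to\infty}\mathrm R^*=\lim_{d\to\infty}\mathrm R^*_{\rm lin}=rG\,V_T(e^{-\kappa}).\tag{3}$$

*Algorithm 1 with a covering quantizer and a channel code attains this limit without using the reverse link.*

The main work is the lower bound. The adversary computes the receiver's posterior for $S^t$, and takes $g^{t+1}$ to be the image of $S^t$ under the optimal transport map from this posterior to the uniform law on a ball. The new gradient is then independent of everything the receiver knows, yet it points along the receiver's error. Each gradient adds $G$ to the radius of uncertainty, and each transmission shrinks that radius by a factor no better than $e^{-\kappa}$ on average. Appendix B gives the proof.

Consider the limit $d\to\infty$ with $\beta=\kappa/\ln2$ bits per coordinate, and a target average regret $\varepsilon\to0$. Then (2) and (3) have the following consequences.

- The number of rounds needed is asymptotically $\frac{2^\beta+1}{2^\beta-1}(rG/\varepsilon)^2$.
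- The total number of bits per coordinate is asymptotically $\beta\frac{2^\beta+1}{2^\beta-1}(rG/\varepsilon)^2$. The coefficient increases with $\beta$. It tends to $2/\ln2\approx2.885$ as $\beta\to0$, and equals $3$ at $\beta=1$.
- Stronger compression therefore always saves bits, but the worst-case saving over 32 bits per coordinate is at most a factor of about $11.1$.

## 3 General Networks

We now fix a network and allow any convex feasible set. Let $Z\sim\mathcal N(0,I_d)$, and define the support function and Gaussian width by

$$h(y)=\max_{x\in\mathcal K}\langle y,x\rangle,\qquad w=\mathbb E\,h(Z).$$

A *cut* is a proper subset $U\subset\mathcal V$ that contains a data node. Let $C(U)$ be the total capacity of the links leaving $U$, and put

$$\rho=\min_{U}\frac{C(U)}{|U\cap\mathcal D|}.\tag{4}$$

Every data node can broadcast simultaneously at any rate below $\rho$ (Lemma 2).

### 3.1 Algorithm design

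Translate $\mathcal K$ so that it contains the origin. Let $\mu_M$ be the expected maximum of $M$ independent standard normal variables. Each data node describes a block of gradients by one index, and relays only forward these indices.

---

**Algorithm 2** Smoothed Dual Averaging with Gaussian Codebooks

**Input:** block length $L$, codebook size $M$.

**Initialize:** $B=\lfloor T/L\rfloor$, $\sigma=LG/\mu_M$, $\eta=D/(nLG\sqrt B)$, $Y_0=0$. Write
$$\tilde x_k=\mathbb E_Z\,P_{\mathcal K}\big(\eta(Y_k+\sigma\sqrt{n(B-k)}\,Z)\big).$$

For blocks $k=1,\dots,B$:

1. Every node plays $\tilde x_{\max(k-2,0)}$. Data node $i$ sums its negative gradients over the block into $v_{i,k}$.
2. Fresh public vectors $c_1,\dots,c_M\sim\mathcal N(0,I_d)$ are drawn independently for each data node.
3. With probability $\|v_{i,k}\|/(LG)$, node $i$ selects the index $m$ maximizing $\langle v_{i,k},c_m\rangle$. Otherwise it selects $m=1$. Set $q_{i,k}=\sigma c_m$.
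4. The indices are broadcast during the next block. All nodes then compute $Y_k=Y_{k-1}+\sum_{i\in\mathcal D}q_{i,k}$.

In the remaining $T-BL$ rounds, play any point.

---

**Remark 1.** Away from the direction of $v_{i,k}$, the quantization error is exactly Gaussian. Its effect on the regret is therefore measured by $w$, rather than by its Euclidean norm.

### 3.2 Regret bounds

Let $\chi_T=1$ if all links are noiseless, and $\chi_T=1+\ln T$ otherwise.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There is a constant $c$, depending only on the network and $\varepsilon$, with the following properties.*

*(i) (Achievability) For all $d$, $\mathcal K$ and $T$, Algorithm 2 with suitable $L$ and $M$ gives*

$$\mathrm R^*\le(1+\varepsilon)\,Gw\sqrt{2nT/\rho}+c\,GD\sqrt{T\chi_T}.$$

*If $\mathcal D=\mathcal V$, the same bound holds for $\mathrm R^*_{\rm lin}$ with $n-1$ in place of $n$.*

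*(ii) (Converse) If $w\ge cD$ and $T\ge cd$, then for every cut $U$,*

$$\mathrm R^*_{\rm lin}\ge(1-\varepsilon)\,|U\cap\mathcal D|\,Gw\sqrt{2T/C(U)}.$$

The adversary in (ii) does not need to know the algorithm. It watches one node outside $U$ and moves a hidden point along the normals of a smoothed support function. Unless that node suffers the stated regret, these moves expand volume faster than the cut can carry information. The proofs are in Appendix C.

The two bounds can be compared when the network is fixed and

$$T/d\to\infty,\qquad \frac{w}{D\sqrt{\chi_T}}\to\infty.\tag{5}$$

For a ball this means $d\to\infty$ and $T\gg d$, together with $\ln T=o(d)$ if links are noisy. We write $\sim$ when a ratio tends to one.

**Corollary 1.** *Let Assumptions 1 and 2 hold, in regime (5).*

*(i) If some minimizer in (4) contains $\mathcal D$, then $\mathrm R^*\sim Gw\sqrt{2nT/\rho}$. This covers every network with one data node. It also covers, with $\rho=C$, a data-free server joined to $n$ workers by uplinks of capacity $C$ and downlinks of capacity at least $(n-1)C$.*

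*(ii) Let $\mathcal D=\mathcal V$, and let every edge have the same capacity in both directions. The best bounds of Theorem 2 differ by a factor of at most $\sqrt2+o(1)$. If all capacities equal $C$ and the edge connectivity $\lambda$ equals the minimum degree, then*

$$\mathrm R^*_{\rm lin}\sim(N-1)\,Gw\sqrt{\frac{2T}{\lambda C}},\qquad \mathrm R^*\le\Big(\sqrt{\tfrac N{N-1}}+o(1)\Big)\mathrm R^*_{\rm lin}.$$

*(iii) Let $\mathcal D=\mathcal V$ and $C_{\rm tot}=\sum_eC_e$. Every network satisfies*

$$\mathrm R^*_{\rm lin}\ge(1-o(1))\,(N-1)\,Gw\sqrt{2NT/C_{\rm tot}}.$$

*Rings and complete graphs with equal capacities attain this bound. So does every tree with suitably allocated capacities.*

Part (iii) addresses the sparsity question of [1]. In regime (5), with linear losses and capacity allocated in advance, every connected topology achieves the same first-order trade-off between regret and total bits. For general convex losses, the same holds up to a factor $\sqrt{N/(N-1)}$ in the regret.

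## 4 Conclusions

We found the high-dimensional minimax regret on a ball over one link, at every rate and horizon. In regime (5), we also found it for several classes of networks and arbitrary convex sets. The answers depend on the links only through Shannon capacity.

The network bounds do not match in general. A gap remains when the bottleneck cut omits some data nodes, apart from the linear cases of Corollary 1. The lower bounds use an adaptive adversary and say nothing about oblivious losses. We make no claim of computational efficiency, and we do not treat strongly convex losses or bandit feedback.

# A Basic Facts

For a subset $A$ of $\mathbb R^d$, $|A|$ denotes its volume.

**Fact 1.** *Let $0\in\mathcal K\subseteq r\mathbb B$ and $\phi(y)=\max_{x\in\mathcal K}\{\langle y,x\rangle-\|x\|^2/(2\eta)\}$. Then $\phi$ is convex, its gradient $P_{\mathcal K}(\eta y)$ is $\eta$-Lipschitz, and $h-r^2/(2\eta)\le\phi\le h$.*

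**Fact 2** ([21]). *Let $W$ be a finite memoryless channel of capacity $C$. At any rate below $C$, there are block codes whose maximal error probability decays exponentially in the length. There is also an output law $W^*$ with $\mathrm{KL}(W(\cdot|x)\,\|\,W^*)\le C$ for every input $x$.*

**Fact 3** ([22, 23]). *Let $g$ be uniform on $\mathbb B$.*

*(i) For fixed $\theta\in(0,1)$, $\mathbb B$ can be covered by $e^{o(d)}\theta^{-d}$ balls of radius $\theta$.*

*(ii) (Urysohn) Every nonempty compact $A$ satisfies $\mathbb E\max_{x\in A}\langle x,g\rangle\ge\frac d{d+1}(|A|/|\mathbb B|)^{1/d}$.*

*(iii) A 1-Lipschitz function of $g$ has variance $O(1/d)$.*

**Fact 4** (Brenier, McCann; [24, Theorems 2.12 and 4.8]). *For compactly supported densities $\pi$ and $p$, there is a finite convex $\psi$ whose gradient maps $\pi$ to $p$. Every such $\psi$ satisfies $\pi(x)=p(\nabla\psi(x))\det\nabla^2\psi(x)$ for $\pi$-almost every $x$, with the Hessian in the sense of Alexandrov.*

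**Fact 5** (Edmonds [25]). *Suppose that in a directed multigraph at least $q|U\cap\mathcal D|$ arcs leave every proper subset $U$. Then there are arc-disjoint spanning arborescences, $q$ of them rooted at each node of $\mathcal D$.*

**Fact 6.** *The maximum of $M$ independent standard normal variables has variance at most 1, and $\mu_M/\sqrt{2\ln M}\to1$.*

# B Proofs of Section 2

The key lemma describes one move of the adversary in terms of a local radius of uncertainty.

**Lemma 1.** *Let $S$ have a density $\pi$ supported in $T\mathbb B$. Let $g=\nabla\psi(S)$ be uniform on $\mathbb B$, with $\psi$ as in Fact 4. Put $a=(|\mathbb B|\pi(S))^{-1/d}$.*

*(i) The sum $S+g$ has a density $p$, and $(|\mathbb B|p(S+g))^{-1/d}\ge a+1$ almost surely.*

*(ii) $\mathbb E a\le T$. For fixed $T$ and $\varepsilon>0$, $\mathbb P(\langle S,g\rangle<a-3\varepsilon)\to0$ as $d\to\infty$, uniformly in $\pi$.*

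*Proof.* (i) Since $\nabla\psi$ is monotone, the map $x\mapsto x+\nabla\psi(x)$ does not decrease distances. Preimages of null sets are therefore null, and $p$ exists. Fact 4 gives $\det\nabla^2\psi(S)=a^{-d}$. Apply Fact 4 again to $\psi+\|\cdot\|^2/2$, and use Minkowski's determinant inequality:

$$|\mathbb B|\,p(S+g)=\frac{a^{-d}}{\det(I+\nabla^2\psi(S))}\le\frac{a^{-d}}{(1+1/a)^d}=(a+1)^{-d}.$$

(ii) We have $\mathbb Ea^d\le|T\mathbb B|/|\mathbb B|=T^d$. Hence $\mathbb Ea\le T$ and $\mathbb P(a>2T)\le2^{-d}$.

Let $\psi^*(y)=\max_{x\in T\mathbb B}\{\langle x,y\rangle-\psi(x)\}$, which is $T$-Lipschitz. Add a constant to $\psi$ so that $\mathbb E\psi^*(g)=0$. Then $\langle S,g\rangle=\psi(S)+\psi^*(g)$, and Fact 3(iii) gives $\mathbb P(\psi^*(g)<-\varepsilon)=O(T^2/(d\varepsilon^2))$.

Suppose that $A_u=\{x\in T\mathbb B:\psi(x)\le u\}$ is nonempty. Take expectations in $\psi^*(g)\ge\max_{x\in A_u}\langle x,g\rangle-u$ and apply Fact 3(ii). This gives $u\ge0$ and $|A_u|\le e\,u^d|\mathbb B|$. In particular, $\psi\ge0$ on $T\mathbb B$. By the definition of $a$, for every $u\ge0$,

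$$\mathbb P\big(\psi(S)\le u,\ a\ge u+\varepsilon\big)\le\frac{|A_u|}{|\mathbb B|(u+\varepsilon)^d}\le e\Big(\frac u{u+\varepsilon}\Big)^d.$$

If $\psi(S)<a-2\varepsilon$ and $a\le2T$, this event occurs for some multiple $u$ of $\varepsilon$ in $[0,2T]$. A union bound over these finitely many values finishes the proof. $\square$

**Proof of Theorem 1**

*Part (i).* Put $\theta=\sqrt{1-\omega}$ and $e_t=\mathbb E\|S^t-\hat S^t\|$. By Jensen's inequality, $e_t\le\theta(e_{t-1}+G)$, so

$$e_t\le G\sum_{k=1}^t\theta^k.\tag{6}$$

Convexity of the losses and Fact 1 give

$$\mathrm R(j,T)\le h(S^T)-\sum_t\langle g^t,x^t\rangle\le\frac{r^2}{2\eta}+\sum_t\Big(\big\langle g^t,\nabla\phi(S^{t-1})-\nabla\phi(\hat S^{t-1})\big\rangle+\frac{\eta G^2}2\Big).$$

Each inner product has expectation at most $\eta Ge_{t-1}$. Thus $\mathbb E\,\mathrm R(j,T)\le r^2/(2\eta)+\eta G^2V_T(\theta)^2/2$, which is the claim for the stated $\eta$.

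*Part (ii), upper bound.* Fix $\theta\in(e^{-\kappa},1)$. In round $t$, quantize to the nearest center of the covering in Fact 3(i), scaled by $G\sum_{k=0}^{t-1}\theta^k$. By induction, the input lies in the covered ball and the error obeys the bound in (6) surely.

An index takes $d\ln(1/\theta)+o(d)$ nats, and $\ln(1/\theta)<\kappa$. By Fact 2, all $T$ indices are decoded correctly with probability tending to one. On the remaining event, the regret is at most $2rGT$. The calculation of part (i) now gives $\limsup_d\mathrm R^*\le rGV_T(\theta)$. Let $\theta\downarrow e^{-\kappa}$.

*Part (ii), lower bound.* Scale so that $r=G=1$, and fix any algorithm. Use losses $f_1^t(x)=-\langle g^t,x\rangle$, and put $S^t=\sum_{s\le t}g^s$. Let $\mathcal F_t$ be generated by the coins and the outputs received by node 2 through round $t$. Then $x_2^{t+1}$ is $\mathcal F_t$-measurable.

Draw $g^1$ uniformly from $\mathbb B$. For $t\ge1$, let $p_t$ and $\pi_t$ be the densities of $S^t$ given $\mathcal F_{t-1}$ and $\mathcal F_t$, respectively. Let $g^{t+1}$ be the image of $S^t$ under the map of Fact 4 from $\pi_t$ to the uniform law on $\mathbb B$. The densities exist by induction, using Lemma 1(i) and the finiteness of the output alphabet.

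Each $g^t$ has mean zero given $\mathcal F_{t-1}$. Therefore

$$\mathbb E\,\mathrm R(2,T)=\mathbb E\|S^T\|.\tag{7}$$

Let $\iota_t=\ln(\pi_t(S^t)/p_t(S^t))$. Its mean is the mutual information between $S^t$ and the output of round $t$, given $\mathcal F_{t-1}$ and the fresh coins. By data processing, $\mathbb E\iota_t\le m_dC_0$.

Set $a_0=0$ and $a_t=(|\mathbb B|\pi_t(S^t))^{-1/d}$. Then $a_t\ge e^{-\iota_t/d}(a_{t-1}+1)$. This is immediate for $t=1$, and follows from Lemma 1(i) for $t>1$. Unrolling the recursion gives

$$X:=\Big(T+2\sum_{t<T}a_t\Big)^{1/2}\ge F\Big(\frac{\iota_1}d,\dots,\frac{\iota_{T-1}}d\Big),\qquad F(u)=\Big(T+2\sum_{1\le s\le t<T}e^{-(u_s+\dots+u_t)}\Big)^{1/2}.$$

The function $F$ is log-convex, hence convex, and it is nonincreasing in each variable. Jensen's inequality yields $\mathbb EX\ge V_T(e^{-m_dC_0/d})$.

Finally,
$$\|S^T\|^2=\sum_{t\le T}\|g^t\|^2+2\sum_{t<T}\langle S^t,g^{t+1}\rangle.$$
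Since $\|g^t\|\to1$ in probability, Lemma 1(ii) shows that $(X-\|S^T\|)_+\to0$ in probability. Also $\mathbb EX^2\le T+2T^2$. Hence $\mathbb E\|S^T\|\ge\mathbb EX-o(1)$, uniformly over algorithms. Together with (7), this proves (3). $\square$

# C Proofs of Section 3

**Lemma 2.** *For each $\rho'\in(0,\rho)$ there is $c'$ with the following property. If $L\ge c'\chi_T$, then in $L$ rounds every data node can send one of $M\ge e^{\rho'L}$ messages to all nodes. The probability of any error is at most $T^{-2}$, and is zero on noiseless links.*

*Proof.* Fix $\rho''\in(\rho',\rho)$ and an integer $q$. Replace link $e$ by $k_e=\lceil qC_e/\rho\rceil$ parallel arcs. By (4), Fact 5 applies. Take $q$ so large that $k_e\rho''/q<C_e$ for all $e$, and give each arc the rate $\rho''/q$.

Divide the $L$ rounds into $p+N$ equal slots, discarding a remainder. Each arborescence has depth less than $N$, so it can pipeline $p$ packets, one hop per slot. Protect each link in each slot with a code from Fact 2. Each data node then delivers $\rho''Lp/(p+N)-O(1)$ nats, with error probability $e^{-\Omega(L)}$. Choose $p$ large, and then $c'$ large. $\square$

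**Proof of Theorem 2(i)**

Take $L=\lceil c'\chi_T\rceil$ and $M$ from Lemma 2, with $c'$ large enough that $\mu_M\ge1$. The final $T-BL$ rounds cost at most $nGD\sqrt{LT}$, so we may assume $B\ge1$. Decoding errors occur with probability at most $1/T$, and change the expected regret by at most $2nGD$. We therefore analyze the game in which all errors are corrected.

Put $\Gamma=nLG$, $\tau=\sigma\sqrt n$ and $v_k=\sum_iv_{i,k}$. Then $\|v_k\|\le\Gamma$.

*The quantization error.* Condition on the history up to the drawing of block $k$'s codebooks. Let $\nu_i$ be a unit vector along $v_{i,k}$, chosen arbitrarily if $v_{i,k}=0$. The selected index depends on the codewords only through their components along $\nu_i$. Hence
$$q_{i,k}=\alpha_i\nu_i+\sigma c_i^\perp,$$
where $c_i^\perp$ is standard Gaussian on $\nu_i^\perp$ and independent of $\alpha_i$. By construction and Fact 6, $\mathbb E\alpha_i=\|v_{i,k}\|$ and $\mathbb E\alpha_i^2\le2L^2G^2$.

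For the analysis only, draw independent standard normal scalars $\epsilon_i$. Set $A_k=\sum_i\alpha_i\nu_i$ and $\zeta_k=\sigma\sum_i\epsilon_i\nu_i$. Then

$$Y_k+\zeta_k=Y_{k-1}+A_k+\tau\xi_k,\tag{8}$$

where $\xi_k\sim\mathcal N(0,I_d)$ is independent of the history and of $A_k$. Conditionally on the history, $\mathbb EA_k=v_k$, $\mathbb E\|A_k\|^2\le2\Gamma^2$ and $\mathbb E\|\zeta_k\|^2\le\Gamma^2$. Moreover, $\zeta_k$ has mean zero given the history, $A_k$ and $Y_k$.

*The potential.* With $\phi$ from Fact 1, let $\Phi_k(y)=\mathbb E\phi(y+\tau\sqrt{B-k}\,Z)$. Then $\tilde x_k=\nabla\Phi_k(Y_k)$ and $\mathbb E\Phi_k(y+\tau\xi_k)=\Phi_{k-1}(y)$. Jensen's inequality, (8) and smoothness give

$$\mathbb E\Phi_k(Y_k)\le\mathbb E\Phi_k(Y_{k-1}+\tau\xi_k+A_k)\le\mathbb E\big[\Phi_{k-1}(Y_{k-1})+\langle\tilde x_{k-1},v_k\rangle\big]+\eta\Gamma^2.$$

Since $\Phi_0(0)\le\tau\sqrt B\,w$, summing yields

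$$\mathbb E\Big[\phi(Y_B)-\sum_k\langle\tilde x_{k-1},v_k\rangle\Big]\le\tau\sqrt B\,w+\eta\Gamma^2B.\tag{9}$$

*The comparator.* By (8), $\sum_kv_k=Y_B-\tau\sum_k\xi_k-\sum_k(A_k-v_k-\zeta_k)$. The vector $\sum_k\xi_k$ has law $\mathcal N(0,BI_d)$. The last sum is a martingale with second moment at most $3\Gamma^2B$. As $h$ is subadditive and $D$-Lipschitz,

$$\mathbb E\,h\Big(\sum_kv_k\Big)\le\mathbb E\phi(Y_B)+\frac{D^2}{2\eta}+\tau\sqrt B\,w+2D\Gamma\sqrt B.\tag{10}$$

*The delay.* Let $p=B-k+1$ and $X=\nabla\phi(y+\tau\sum_{l=1}^pZ_l)\in\mathcal K$, with independent standard Gaussian vectors $Z_l$. The $p$ variables $\mathbb E[X|Z_l]-\mathbb EX$ are projections of $X-\mathbb EX$ onto orthogonal subspaces of $L^2$, and they have equal norms. Each therefore has second moment at most $D^2/p$. This says that

$$\mathbb E\|\nabla\Phi_k(y+\tau\xi_k)-\nabla\Phi_{k-1}(y)\|^2\le D^2/(B-k+1).$$

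By (8) and smoothness, $\mathbb E\|\tilde x_k-\tilde x_{k-1}\|\le2\eta\Gamma+D/\sqrt{B-k+1}$. Replacing $\tilde x_{k-1}$ in (9) by the point actually played thus costs at most $2\eta\Gamma^2B+2D\Gamma\sqrt B$.

Add this cost to (9) and (10), and insert $\eta=D/(\Gamma\sqrt B)$. By convexity of the losses, the expected regret over the $B$ blocks is at most

$$2\tau\sqrt B\,w+8D\Gamma\sqrt B\le\frac{2Gw\sqrt{nLT}}{\mu_M}+8nGD\sqrt{LT}.$$

By Fact 6, $\mu_M\ge\sqrt{2\rho L}/(1+\varepsilon)$ once $\rho'$ is close to $\rho$ and $c'$ is large. This proves the first claim.

For linear losses, gradients do not depend on decisions, so the nodes need not agree. Node $j$ replaces its own $q_{j,k}$ by $v_{j,k}$, and smooths with $\tau=\sigma\sqrt{n-1}$. The same proof applies to each node. $\square$

For the converse, scale $\mathcal K$ so that $D=1$, and translate it so that $\mathbb E\nabla h(Z)=0$. This point lies in $\mathcal K$, so $\mathcal K\subseteq\mathbb B$ and $h\ge0$. Translation changes neither $w$ nor the regret for linear losses. For $\sigma>0$, define

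$$\Psi_\sigma(y)=\mathbb E\,h(y+\sigma Z),\qquad u_\sigma(y)=\partial_\sigma\Psi_\sigma(y),\qquad H_\sigma(y)=\nabla^2\Psi_\sigma(y).$$

**Lemma 3.** *The function $\Psi_\sigma(y)$ is smooth and jointly convex, with $\sigma w\le\Psi_\sigma(y)\le h(y)+\sigma w$. Moreover, $u_\sigma=\sigma\operatorname{tr}H_\sigma$ is $(\sqrt{2d}/\sigma)$-Lipschitz, and $\|H_\sigma\|_F\le1/\sigma$.*

*Proof.* Convexity and the upper bound follow from sublinearity of $h$. The lower bound holds because $\nabla\Psi_\sigma(0)=0$. Differentiating the Gaussian density gives smoothness, the heat equation $u_\sigma=\sigma\operatorname{tr}H_\sigma$, and

$$u_\sigma(y)=\sigma^{-1}\mathbb E\big[h(y+\sigma Z)(\|Z\|^2-d)\big],\qquad H_\sigma(y)=\sigma^{-1}\mathbb E\big[\nabla h(y+\sigma Z)Z^\top\big].$$

The first formula gives the Lipschitz bound, since $h$ is 1-Lipschitz and $\|Z\|^2$ has variance $2d$. The second gives the Frobenius bound by Bessel's inequality. $\square$

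**Lemma 4.** *Fix $\sigma$ and $x$, and let $v(y)=\nabla\Psi_\sigma(y)-x$. Define $F(y)=y+v(y)/\|v(y)\|$, with $F(y)=y$ where $v(y)=0$. Then $F$ is injective, and $|F(A)|=\int_AJ$ for Borel sets $A$. Here $J=1$ where $v=0$, and elsewhere*

$$J=\det\big(I+PH_\sigma P/\|v\|\big)\ge1,$$

*with $P$ the orthogonal projector onto $v^\perp$.*

*Proof.* Let $\psi=\Psi_\sigma-\langle x,\cdot\rangle$. Suppose $F(y)=F(y')$ with $\psi(y')\le\psi(y)$. If $v(y)=0$, both points minimize $\psi$ and are fixed by $F$, so $y=y'$. Otherwise, $y$ is the unique nearest point to $F(y)$ in the convex set $\{\psi\le\psi(y)\}$, at distance 1. The point $y'$ lies in this set and within distance 1 of $F(y)$, so again $y=y'$.

Where $v\ne0$, the derivative of $F$ is $I+PH_\sigma/\|v\|$, whose determinant is $J$. The change-of-variables formula finishes the proof. $\square$

**The adversary.** Fix a cut $U$ and a node $j\notin U$. Write $C=C(U)$ and $x^t=x_j^t$. Data nodes in $U$ receive the loss $-G\langle g^t,\cdot\rangle$, where $\|g^t\|\le1$. All other nodes receive zero.

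Fix $\delta\in(0,1/16]$ with $1/\delta$ an integer, and set

$$a=2+\sqrt{C/\delta^3},\qquad \ell=\lceil2/(\delta^2C)\rceil,\qquad B=\lfloor T/\ell\rfloor,$$
$$\bar\sigma=\sqrt{2(1-12\delta)T/C},\qquad \Delta=\delta\bar\sigma/B,\qquad r_0=\delta\bar\sigma\sqrt d.$$

If $c$ is large enough, the hypotheses $w\ge c$ and $T\ge cd$ imply

$$a\le\delta w,\qquad \ell\sqrt{2d}\le\delta\bar\sigma,\qquad \ell(1+1/\delta)\le\delta T,\qquad d/r_0\le\delta C.\tag{11}$$

The *levels* are the multiples of $\Delta$ in $[\delta\bar\sigma,\bar\sigma]$. Draw a seed $S^0$ uniformly from $r_0\mathbb B$, and define

$$S^t=S^0+\sum_{s\le t}g^s,\qquad \Pi^t(\sigma)=\Psi_\sigma(S^t)-a\sigma-\sum_{s\le t}\langle g^s,x^s\rangle-(w-a)\bar\sigma.$$

The adversary plays up to $B$ blocks of $\ell$ rounds, starting at level $\sigma_1=\bar\sigma$. In round $t$ of block $k$, it chooses

$$v^t=\nabla\Psi_{\sigma_k}(S^{t-1})-x^t,\qquad g^t=v^t/\|v^t\|\quad(g^t=0\text{ if }v^t=0).$$

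After the block, $\sigma_{k+1}$ is the smallest level with $\Pi^{k\ell}(\sigma_{k+1})\ge0$. If $\sigma_{k+1}=\delta\bar\sigma$, the adversary *wins*. After a win, or after block $B$, all losses are zero.

By Lemma 3, $\Pi^0(\bar\sigma)\ge0$. By convexity, each round of block $k$ raises $\Pi(\sigma_k)$ by at least $\|v^t\|$. Hence $\sigma_{k+1}$ exists and is at most $\sigma_k$.

**Lemma 5.** *For every fixed sequence $x^1,\dots,x^T$, the probability over $S^0$ that the adversary does not win is at most $e^{-(1+2\delta)CT}$.*

*Proof.* Consider a seed for which it does not win, and put $U_k=u_{\sigma_k}(S^{k\ell})$. Minimality of $\sigma_{k+1}$ gives $\Pi^{k\ell}(\sigma_{k+1}-\Delta)<0$. Convexity in $\sigma$ then gives

$$\sum_{t\in\text{block }k}\|v^t\|<\Pi^{k\ell}(\sigma_k)-\Pi^{k\ell}(\sigma_{k+1}-\Delta)\le(\sigma_k-\sigma_{k+1}+\Delta)(U_k-a).\tag{12}$$

In particular, $U_k>a$. By Lemma 3 and (11), $u_{\sigma_k}(S^{t-1})\ge U_k-1$ throughout block $k$.

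*Expansion in one round.* Fix the schedule $(\sigma_1,\dots,\sigma_B)$. Each step $S^{t-1}\mapsto S^t$ is then a fixed map of the kind in Lemma 4, with Jacobian $J_t$. The Hessian vanishes almost everywhere on $\{v=0\}$, whereas it has positive trace along our trajectories. Preimages of null sets under these maps are null. We may therefore discard a null set of seeds and assume that $v^t\ne0$ for all $t\le B\ell$.

For $t$ in block $k$, put
$$z_t=\frac{\sigma_k\|v^t\|}{U_k-2},\qquad A_t=\frac{PH_{\sigma_k}(S^{t-1})P}{\|v^t\|}.$$
Projecting out one direction lowers the trace of the Hessian by at most $1/\sigma_k$. Thus $\operatorname{tr}A_t\ge1/z_t$ and $\|A_t\|_F\le1/((a-2)z_t)$. With $s=z_t/(z_t+\delta/C)$, the inequality $\ln(1+x)\ge x-x^2/2$ gives

$$\ln J_t\ge\ln\det(I+sA_t)\ge s\operatorname{tr}A_t-\frac{s^2}2\|A_t\|_F^2\ge\frac1{z_t+\delta/C}-\delta C.\tag{13}$$

*Total expansion.* Call block $k$ good if $\sigma_k-\sigma_{k+1}\le\delta\bar\sigma$. At most $1/\delta$ blocks are not good. By (11), good blocks contain at least $(1-\delta)T$ rounds. Use (12) and the identity
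$$\sigma_k(\sigma_k-\sigma_{k+1})=\tfrac12(\sigma_k^2-\sigma_{k+1}^2)+\tfrac12(\sigma_k-\sigma_{k+1})^2.$$
Summing over the rounds of good blocks, we get

$$\sum_{t\text{ good}}\Big(z_t+\frac\delta C\Big)\le\frac{(1+\delta)\bar\sigma^2}2+B\bar\sigma\Delta+\frac{\delta T}C\le(1-8\delta)\frac TC.$$

Apply Cauchy–Schwarz to (13) on these rounds, and use $J_t\ge1$ on the others:

$$\sum_t\ln J_t\ge CT\Big(\frac{(1-\delta)^2}{1-8\delta}-\delta\Big)\ge(1+4\delta)CT.$$

*Counting.* For a fixed schedule, the map $S^0\mapsto S^{B\ell}$ is injective and takes $r_0\mathbb B$ into $(r_0+T)\mathbb B$. The non-winning seeds with this schedule therefore have probability at most

$$(1+T/r_0)^de^{-(1+4\delta)CT}\le e^{-(1+3\delta)CT},$$

by (11). A schedule is a nonincreasing sequence of length $B$ on at most $B/\delta$ levels. There are at most $2^{B+B/\delta}\le e^{\delta CT}$ schedules, and a union bound finishes the proof. $\square$

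**Proof of Theorem 2(ii)**

Let $\mathbb P$ be the law of the game between any algorithm and this adversary. Let $\mathbb Q$ be the law obtained by replacing every output on a link $e$ leaving $U$ with an independent draw from the law $W_e^*$ of Fact 2. Under $\mathbb Q$, everything seen by the nodes outside $U$ is independent of $S^0$. Lemma 5 therefore gives $\mathbb Q(\text{no win})\le e^{-(1+2\delta)CT}$.

The log-likelihood ratio $\Lambda=\ln(d\mathbb P/d\mathbb Q)$ is the sum of $\ln(W_e(y|x)/W_e^*(y))$ over all uses of links leaving $U$. Under $\mathbb P$, the contribution of each round is bounded by a constant of the network, and has conditional mean at most $C$. Chebyshev's inequality for its martingale part gives $\mathbb P(\Lambda>(1+\delta)CT)=O(1/T)$. Hence, for large $c$,

$$\mathbb P(\text{no win})\le\mathbb P\big(\Lambda>(1+\delta)CT\big)+e^{(1+\delta)CT}\,\mathbb Q(\text{no win})\le\delta.$$

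Let $\sigma_*$ be the last level selected. Then $\Pi^T(\sigma_*)\ge0$, and Lemma 3 gives

$$h(S^T)-\sum_t\langle g^t,x^t\rangle\ge(w-a)(\bar\sigma-\sigma_*).$$

The right side is always nonnegative. After a win, it is at least $(1-\delta)^2w\bar\sigma$.

It remains to remove the seed. By subadditivity, $h(\sum_tg^t)\ge h(S^T)-h(S^0)$. By rotational invariance, $\mathbb Eh(S^0)\le r_0w/\mathbb E\|Z\|\le2\delta\bar\sigma w$. Altogether,

$$\mathbb E\,\mathrm R(j,T)\ge|U\cap\mathcal D|\,Gw\,\big((1-\delta)^3-2\delta\big)\sqrt{2(1-12\delta)T/C}.$$

Choose $\delta$ small in terms of $\varepsilon$, and take the largest $c$ over the finitely many cuts. $\square$

**Proof of Corollary 1**

In regime (5), the second term of Theorem 2(i) is negligible, and the hypotheses of Theorem 2(ii) eventually hold for every $\varepsilon$.

(i) A minimizing cut $U\supseteq\mathcal D$ has $n^2/C(U)=n/\rho$, so the two bounds agree. If $n=1$, every cut contains $\mathcal D$. In the server–worker network, a cut without the server has ratio $C$ in (4). A cut with the server omits a worker, so its capacity is at least $(n-1)C$ and its ratio is at least $C$.

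(ii) A set and its complement have the same cut capacity, so a minimizer in (4) has $|U|\ge N/2$. Thus $|U|^2/C(U)\ge N/(2\rho)$, which gives the factor $\sqrt2$. With equal capacities, $\rho\ge\lambda C/(N-1)$. If node $j$ has degree $\lambda$, the cut $\mathcal V\setminus\{j\}$ attains this ratio and gives the matching lower bound.

(iii) Some node $j$ has incoming capacity at most $C_{\rm tot}/N$. The cut $\mathcal V\setminus\{j\}$ gives the lower bound. Rings and complete graphs with equal capacities have $C_{\rm tot}=N\lambda C$, so they attain it by (ii).

On a tree, put $\rho_0=C_{\rm tot}/(N(N-1))$. For each node, add capacity $\rho_0$ to each of the $N-1$ links pointing away from it. This uses total capacity $C_{\rm tot}$. Every node of a cut $U$ contributes at least $\rho_0$ to $C(U)$, so $\rho\ge\rho_0$. The linear case of Theorem 2(i) now gives the matching upper bound. $\square$
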